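\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

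\title{Front-door Reducibility Revisited:\\ A Counterexample and a Short Proof of the Corrected Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Mao and Little states that an acyclic directed mixed graph admits a valid front-door adjustment on super-nodes if and only if it is \emph{front-door reducible} (FDR). This cannot be proved as stated: a graph on four nodes refutes the ``only if'' direction. We prove the ``if'' direction at full strength in a few lines, without \emph{do}-calculus. We then give a short proof of a corrected equivalence, for all graphs and all sets of causes, effects and mediators. The first exact characterization is due to Freni, Henckel and Weichwald, and our contribution is a simpler proof. Necessity follows from changing one noise variance in a linear regression. Sufficiency follows from treating the common ancestors of causes and effects as a single confounder. We also recover the original equivalence for a class of mediator sets that includes all minimal intercepting sets.
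\end{abstract}

\section{Introduction}

The front-door formula of \citet{pearl1995} expresses the effect of causes $\bX$ on effects $\bY$ through mediators $\bM$:
\begin{equation}
p(\vy\mid do(\vx))=\int p(\vy\mid \vx',\vm)\,p(\vm\mid\vx)\,p(\vx')\,d\vm\,d\vx'.
\label{eq:fd}
\end{equation}
For a given cause $X$ and effect $Y$, \citet{mao2025} allow the enlargements $\bX\ni X$ and $\bY\ni Y$, and call a graph front-door reducible if some triple $(\bX,\bY,\bM)$ meets three graphical conditions. Their Theorem~1 says that these conditions imply eq.~\eqref{eq:fd}. Their main result, Theorem~2, adds a converse: if eq.~\eqref{eq:fd} holds in all models for some triple, then some triple meets the conditions. The converse is false. It fails in the graph
\begin{equation}
X\to M\to Y,\qquad X\leftrightarrow Y,\qquad M\leftarrow W\to Y,\qquad W\leftrightarrow Y,
\label{eq:example}
\end{equation}
where $\{M,W\}$ gives a valid formula but no triple meets the conditions.

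Recent work has determined when eq.~\eqref{eq:fd} holds. \citet{javidian2018} write out a \emph{do}-calculus proof under Pearl's criterion. \citet{wu2026} show that two weaker conditions suffice, using six applications of \emph{do}-calculus, and that one of them is necessary. \citet{zander2026} give algorithms for these conditions, and a graph in which they can be met although Pearl's cannot. The closest work is \citet{freni2026}, which gives the first necessary and sufficient criterion. For necessity, they extract a path of a particular shape from each failed condition and build a Gaussian counterexample on it. For sufficiency, they remove mediators by two rules, show that the remaining set meets the conditions of Wu and Robeva, and prove those conditions sound. These arguments occupy their Appendices~C--F, about fourteen pages.

We prove the true direction of Mao and Little's theorem directly (Theorem~\ref{thm:fdr}) and refute the other (Proposition~\ref{prop:counter}). Our main contribution is a proof of an exact characterization in under two pages (Theorem~\ref{thm:main}). It uses no \emph{do}-calculus, latent projection, removal of mediators or classification of paths, and it assumes no earlier front-door result. Corollary~\ref{cor:fdr} gives a hypothesis under which the original equivalence is true. Appendix~\ref{app:compare} translates our two conditions into the four of \citet{freni2026}, so that their theorem follows as well.

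\section{Preliminaries}

Let $\cG$ be an acyclic directed mixed graph (ADMG). Let $\cD$ be the directed acyclic graph (DAG) obtained by replacing each bidirected edge with a latent common parent of its ends. A \emph{triple} $(\bX,\bY,\bM)$ consists of disjoint non-empty sets of nodes of $\cG$; we omit the stars that Mao and Little put on these super-nodes. It is a triple \emph{for} $(X,Y)$ if $X\in\bX$ and $Y\in\bY$. We write $\bX_{-i}=\bX\setminus\{X_i\}$. The subscripts $\overline{\bX}$ and $\underline{\bX}$ delete the edges with an arrowhead and with a tail at $\bX$, respectively. Directed paths may have length zero, and $\mathrm{An}(\bX)$ is the set of nodes of $\cD$ with a directed path to $\bX$.

A walk may repeat nodes and edges. It is \emph{open given} $\bZ$ if all its colliders lie in $\bZ$ and all its inner non-colliders lie outside $\bZ$. For disjoint sets, $\bA\perp\bB\mid\bZ$ means that no walk from $\bA$ to $\bB$ is open given $\bZ$. This is the usual walk form of d- and m-separation \citep{koster2002}. Separations among observed nodes agree in $\cG$ and $\cD$, also after the above deletions, so we argue in $\cD$.

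A \emph{model} makes each node $V$ of $\cD$ a function of its parents and of a noise $\eps_V$. The noises are independent, and all variables take values in standard Borel spaces. We write $\bY_{\vx}$ for the value of $\bY$ when the equations of $\bX$ are replaced by the constants $\vx$. Each observed node has a conditional density given its parents, with respect to a $\sigma$-finite measure, and the joint density of the observed nodes is positive. A triple is \emph{valid} if, in every model and for almost all $\vx$, the right side of eq.~\eqref{eq:fd} is a density of $\bY_{\vx}$.

We use two textbook facts about a DAG.
\begin{itemize}
\item \textbf{Markov property} \citep{lauritzen1990}. In every model, each separation implies the corresponding conditional independence.
\item \textbf{Faithful models} \citep[Theorem~3.2]{spirtes2000}. There is a centered linear Gaussian model, with positive noise variances, whose conditional independences are exactly the separations.
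\end{itemize}

\section{Front-door reducibility}

\subsection{The FDR criterion and FDR adjustment}

\begin{defn}[FDR criterion; \citealp{mao2025}]
The graph $\cG$ is front-door reducible relative to $(X,Y)$ if some triple for $(X,Y)$ satisfies:
\begin{itemize}
\item \textbf{FDR1:} every directed path from $\bX$ to $\bY$ meets $\bM$;
\item \textbf{FDR2:} $\bX\perp\bM$ in $\cG_{\underline{\bX}}$;
\item \textbf{FDR3:} $M_j\perp\bY\mid\bX\cup\bM_{-j}$ in $\cG_{\overline{\bX}\underline{M_j}}$, for every $M_j\in\bM$.
\end{itemize}
\end{defn}

These conditions force the mediators to have their own source of noise, and the formula follows from that.

\begin{thm}[FDR adjustment]\label{thm:fdr}
Every triple satisfying FDR1--3 is valid.
\end{thm}

\begin{proof}
Let $\bA$ be the set of nodes of $\cD$ with a directed path to $\bM$ that avoids $\bX$. Let $\bB$ be the set of nodes with a directed path to $\bY$ that avoids $\bM$. By FDR1, $\bB$ is disjoint from $\bX$. Substituting the structural equations within $\bA$ and within $\bB$ therefore gives
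\[
\bM=f(\bX,\eps_{\bA}),\qquad \bY=g(\bM,\eps_{\bB}),\qquad \bY_{\vx}=g(f(\vx,\eps_{\bA}),\eps_{\bB}).
\]
Take a node of $\bA$ and follow its path to the first mediator $M_j$. If the node were in $\mathrm{An}(\bX)$, joining this path to a shortest directed path to $\bX$ would violate FDR2. If it were in $\bB$, joining it to a directed path to $\bY$ inside $\bB$ would violate FDR3. Hence $\eps_{\bA}$ is independent of $(\bX,\eps_{\bB})$.

It follows that $f(\vx,\eps_{\bA})$ has density $p(\vm\mid\vx)$, and that $\bM$ is independent of $\eps_{\bB}$ given $\bX$. So for every measurable set $E$ and almost all $\vm$,
\[
\int P(\bY\in E\mid\vx',\vm)\,p(\vx')\,d\vx'
=\int P(g(\vm,\eps_{\bB})\in E\mid\vx')\,p(\vx')\,d\vx'
=P(g(\vm,\eps_{\bB})\in E).
\]
Integrating against $p(\vm\mid\vx)$ gives $P(\bY_{\vx}\in E)$, because $\eps_{\bA}$ and $\eps_{\bB}$ are independent.
\end{proof}

\subsection{Non-FDR examples with a valid adjustment}

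To refute the converse, we must exclude every enlargement of the cause and the effect. The graph~\eqref{eq:example} is Example~2 of \citet{zander2026} with two more edges. The edge $X\leftrightarrow Y$ makes the effect confounded, and $W\to Y$ prevents $W$ from joining the super-cause.

\begin{proposition}[Failure of the converse]\label{prop:counter}
In the graph~\eqref{eq:example}, the triple $(\{X\},\{Y\},\{M,W\})$ is valid, but no triple for $(X,Y)$ satisfies FDR1--3. Thus Theorem~2 of \citet{mao2025} is false as stated.
\end{proposition}

\begin{proof}
Let $L$ and $K$ be the latent parents behind $X\leftrightarrow Y$ and $W\leftrightarrow Y$. The pairs $(X,L)$ and $(W,K)$ are independent, and $M$ is a function of $(X,W,\eps_M)$. Hence
\[
p(m,w\mid x)=p(m\mid x,w)\,p(w),\qquad P(dl,dk\mid x',m,w)=P(dl\mid x')\,P(dk\mid w).
\]
After integration over $x'$, the right side of eq.~\eqref{eq:fd} becomes
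\[
\int p(y\mid m,w,l,k)\,p(m\mid x,w)\,P(dl)\,P(dk\mid w)\,p(w)\,dm\,dw,
\]
which is the truncated factorization of $p(y\mid do(x))$.

Now suppose that a triple for $(X,Y)$ satisfies FDR1--3. By FDR1, $M\in\bM$ and $W\notin\bX$. If $W\notin\bM$, then $M\leftarrow W\to Y$ violates FDR3. If $W\in\bM$, then $W\leftrightarrow Y$ does.
\end{proof}

Mao and Little argue that each step of one \emph{do}-calculus derivation requires its graphical precondition. However, the first and last expressions of a derivation can agree although the intermediate equalities fail.

Restricting the mediators to their ``candidate mediator region'' does not repair the theorem. Add $X\to N\to W$ to the graph~\eqref{eq:example}, and replace $W\leftrightarrow Y$ by $W\leftarrow R\to Y$ and $R\leftrightarrow Y$. The mediators $\{N,W,M\}$ now lie on directed paths from $X$ to $Y$ and have no bidirected edges. They separate $X$ from $Y$ in $\cG_{\overline X}$ and are separated from $X$ in $\cG_{\underline X}$, so they give a valid triple by Theorem~\ref{thm:main} below. Yet FDR1 and FDR3 force $M$, then $W$, then $R$ into $\bM$, and $R\leftrightarrow Y$ violates FDR3.

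\section{The corrected equivalence}

We replace FDR1--3 by one condition on $\cG_{\overline{\bX}}$ and one on $\cG_{\underline{\bX}}$.

\begin{defn}[Exact criterion]
A triple satisfies the exact criterion if:
\begin{itemize}
\item \textbf{C1:} $\bX\perp\bY\mid\bM$ in $\cG_{\overline{\bX}}$;
\item \textbf{C2:} in $\cG_{\underline{\bX}}$, every $X_i\in\bX$ satisfies
\[
X_i\perp\bM\mid\bX_{-i}
\qquad\text{or}\qquad
\bigl(X_i\perp\bY\mid\bX_{-i}\ \text{ and }\ X_i\perp\bY\mid\bX_{-i}\cup\bM\bigr).
\]
\end{itemize}
\end{defn}

Condition C1 is the necessary condition of \citet{wu2026}, in the form used by \citet{freni2026} and \citet{zander2026}.

\begin{thm}[Equivalence between valid adjustment and the exact criterion]\label{thm:main}
For every ADMG and every triple, the following statements are equivalent:
\begin{enumerate}
\item The triple is valid.
\item Eq.~\eqref{eq:fd} holds in every linear Gaussian model with positive noise variances.
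\item The triple satisfies C1 and C2.
\end{enumerate}
In particular, a valid triple for $(X,Y)$ exists if and only if some triple for $(X,Y)$ satisfies C1 and C2.
\end{thm}

\begin{proof}
The implication $1\Rightarrow2$ is immediate. Appendix~\ref{app:nec} proves $2\Rightarrow3$ by comparing means in one faithful model of $\cD_{\overline{\bX}}$ and one of $\cD_{\underline{\bX}}$. Appendix~\ref{app:suf} proves $3\Rightarrow1$ by adding a fourth super-node, the confounder.
\end{proof}

The original equivalence holds, triple by triple, under a hypothesis on the mediators. The hypothesis is met by every set $\bM$ that is inclusion-minimal subject to FDR1.

\begin{cor}[When the FDR criterion is necessary]\label{cor:fdr}
Suppose that each $M_j\in\bM$ is the first mediator on some directed path from $\bX$ to $\bY$ that meets $\bX$ only at its start. Then the triple is valid if and only if it satisfies FDR1--3.
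\end{cor}

\begin{proof}
The proof is in Appendix~\ref{app:cor}.
\end{proof}

\section{Conclusion}

Front-door reducibility is sufficient for a valid front-door adjustment, but it is not necessary, even when the cause and effect may be enlarged. Replacing FDR1--3 by C1--2 gives a true equivalence in the same generality. Its proof is short because C1--2 are exactly what a comparison of regression coefficients yields, and because they lead directly to the independences of the textbook front-door graph.

\appendix

\section{Proofs}

\subsection{Proof for Theorem~\ref{thm:main}: Necessity}\label{app:nec}

Testing the formula on Gaussian models of subgraphs is also the approach of \citet{freni2026}. The comparison of marginal and partial regression coefficients is classical \citep{cochran1938,wermuth1989}.

Assume Statement~2. In a centered linear Gaussian model, write $\EE[\bY\mid\vx,\vm]=a\vx+b\vm$ with matrices $a,b$. Since $\EE\bX=0$, the right side of eq.~\eqref{eq:fd} has mean $b\,\EE[\bM\mid\vx]=\EE[\bY\mid\vx]-a\vx$. Therefore
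\begin{equation}
\EE[\bY\mid\vx]-\EE[\bY_{\vx}]=a\vx .
\label{eq:mean}
\end{equation}
This applies to models of $\cD_{\overline{\bX}}$ and $\cD_{\underline{\bX}}$, which are models of $\cD$ with some zero coefficients.

\paragraph{Condition C1.}
Take a faithful model of $\cD_{\overline{\bX}}$. The causes have no parents, so the left side of eq.~\eqref{eq:mean} vanishes and $a=0$. For Gaussian variables, this says that $\bY$ is independent of $\bX$ given $\bM$. Faithfulness gives C1.

\paragraph{Condition C2.}
Take a faithful model of $\cD_{\underline{\bX}}$. The causes have no children, so $\EE[\bY_{\vx}]=0$. By eq.~\eqref{eq:mean}, each $X_i$ has the same coefficient in the regression of $\bY$ on $\bX$ as in the regression on $(\bX,\bM)$. Fix $i$, put
\[
c=\operatorname{Cov}(\bY,X_i\mid\bX_{-i}),\qquad v=\operatorname{Var}(X_i\mid\bX_{-i}),
\]
and define $c',v'$ in the same way with conditioning set $\bX_{-i}\cup\bM$. The two coefficients are $c/v$ and $c'/v'$.

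Now add $1$ to the noise variance of $X_i$. As $X_i$ has no children, $\operatorname{Var}(X_i)$ is the only entry of the covariance matrix that changes. So $v$ and $v'$ increase by $1$, while $c$ and $c'$ stay fixed. The coefficients agree in both models:
\[
\frac{c}{v}=\frac{c'}{v'},\qquad \frac{c}{v+1}=\frac{c'}{v'+1}.
\]
Clearing denominators and subtracting gives $c=c'$, and then $(v-v')c=0$. If $v=v'$, then $X_i$ is independent of $\bM$ given $\bX_{-i}$. Otherwise $c=c'=0$, and $X_i$ is independent of $\bY$ both given $\bX_{-i}$ and given $\bX_{-i}\cup\bM$. Faithfulness of the original model gives C2. \qed

\subsection{Proof for Theorem~\ref{thm:main}: Sufficiency}\label{app:suf}

A \emph{back-door walk} from $X_i$ is one whose first edge points into $X_i$. Call $X_i$
\begin{itemize}
\item \emph{$\bM$-linked} if some back-door walk from $X_i$ to $\bM$ is open given $\bX$;
\item \emph{$\bY$-linked} if some back-door walk from $X_i$ to $\bY$ is open given $\bX$ or given $\bX\cup\bM$.
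\end{itemize}
Such walks use no edge out of $\bX$, and may be started at their last visit to $X_i$. Thus C2 says exactly that no cause is both $\bM$-linked and $\bY$-linked. Define the \emph{super-confounder}
\[
\bU=\{V\in\mathrm{An}(\bX):\ V\text{ has a directed path to }\bY\text{ that avoids }\bX\}.
\]
It is disjoint from $\bX$, and it may contain latent nodes and nodes of $\bY$.

\begin{lem}[Reduction to the textbook setting]\label{lem:U}
Under C1 and C2, the following hold in $\cD$:
\begin{enumerate}
\item[(a)] $\bU\cap\bM=\emptyset$ and $\bU\perp\bM\mid\bX$;
\item[(b)] every parent of a node of $\bU$ lies in $\bU$;
\item[(c)] $\bX\perp(\bY\setminus\bU)\mid\bM\cup\bU$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that a walk from $V\in\bU$ to $\bM$, possibly of length zero, is open given $\bX$. Reverse a shortest directed path from $V$ to $\bX$, obtaining $X_i\leftarrow\cdots\leftarrow V$. Continuing along the walk shows that $X_i$ is $\bM$-linked. Continuing along a directed path from $V$ to $\bY$ that avoids $\bX$ shows that it is $\bY$-linked. This contradicts C2.

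(b) Let $V\in\bU$. A parent of $V$ outside $\bX$ lies in $\bU$ by definition. A directed path from $V$ to $\bY$ that avoids $\bX$ also avoids $\bM$, by (a). So a parent of $V$ in $\bX$ would violate C1.

(c) Suppose that a walk from $\bX$ to $\bY\setminus\bU$ is open given $\bM\cup\bU$, and start it at its last node $X_i$ in $\bX$. The walk avoids $\bU$. Indeed, a node in $\bU$ would be a collider, and by (b) the next node would be an inner non-collider in $\bU$. Hence the walk is open both given $\bM$ and given $\bX\cup\bM$. By C1 it is a back-door walk, so $X_i$ is $\bY$-linked.

If the walk had no collider, it would have the form $X_i\leftarrow\cdots\leftarrow V\to\cdots\to Y_j$, possibly with $V=Y_j$, and $V$ would lie in $\bU$. So it has a first collider, which lies in $\bM$. The part up to that collider shows that $X_i$ is $\bM$-linked, contradicting C2.
\end{proof}

What remains is the calculation of \citet[Section~3.3.2]{pearl2009} for the textbook graph. Assume for now \emph{overlap}: every null set of the law of $(\bX,\bU)$ is null for $d\vx\,P(d\vu)$. For discrete variables this means $p(\vx\mid\vu)>0$.

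Let $\bK$ be the set of nodes outside $\mathrm{An}(\bX)$ with a directed path to $\bY$ that avoids $\bX$. Substitution gives $\bY=\varphi(\bX,\bU,\eps_{\bK})$, where $\eps_{\bK}$ is independent of $(\bX,\bU)$. By (b), the intervention leaves $\bU$ unchanged, so $\bY_{\vx}=\varphi(\vx,\bU,\eps_{\bK})$. This gives the first equality below. Put $h(\vm,\vu)=P(\bY\in E\mid\vm,\vu)$. By (a), (c) and the Markov property, for almost all $\vx$ and $\vm$,
\begin{align*}
P(\bY_{\vx}\in E)&=\int P(\bY\in E\mid\vx,\vu)\,P(d\vu)=\iint h(\vm,\vu)\,P(d\vu)\,p(\vm\mid\vx)\,d\vm,\\
\int h(\vm,\vu)\,P(d\vu)&=\iint h(\vm,\vu)\,P(d\vu\mid\vx')\,p(\vx')\,d\vx'=\int P(\bY\in E\mid\vx',\vm)\,p(\vx')\,d\vx'.
\end{align*}
Substituting the second line into the first gives eq.~\eqref{eq:fd}.

To remove the overlap assumption, replace the conditional density $k_i$ of each $X_i$ by $(1-\delta)k_i+\delta r_i$, where $r_i(x_i)$ is a fixed positive density and $0<\delta<1$. The laws of $\bY_{\vx}$ and, by (b), of $\bU$ are unchanged. The new law of $(\bX,\bU)$ is at least $\delta^{|\bX|}\prod_i r_i(x_i)\,d\vx\,P(d\vu)$, so overlap and eq.~\eqref{eq:fd} hold. All marginal densities of observed nodes are polynomials in $\delta$. Hence, for almost all $\vx$, the integrand of eq.~\eqref{eq:fd} converges almost everywhere to the original integrand as $\delta\to0$. These integrands and their limit are probability densities in $(\vx',\vm,\vy)$, so Scheff\'e's lemma gives convergence in $L^1$. Thus eq.~\eqref{eq:fd} holds in the original model. \qed

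\subsection{Proof for Corollary~\ref{cor:fdr}: When the FDR criterion is necessary}\label{app:cor}

One direction is Theorem~\ref{thm:fdr}. For the other, a valid triple satisfies C1 and C2. Let $\pi_j$ be the assumed path through $M_j$.
\begin{enumerate}
\item A path violating FDR1, started at its last node in $\bX$, violates C1.
\item A walk from $X_i$ to $M_j$ violating FDR2 makes $X_i$ $\bM$-linked. Continued along $\pi_j$ to $\bY$, it makes $X_i$ $\bY$-linked. This violates C2.
\item A walk from $M_j$ to $\bY$ violating FDR3 starts with an arrowhead at $M_j$, avoids $\bX$ and does not return to $M_j$. Prefixing the part of $\pi_j$ up to $M_j$ gives a walk that violates C1. \qed
\end{enumerate}

\section{Relation to the criterion of Freni, Henckel and Weichwald}\label{app:compare}

Nothing above depends on this appendix. Let $\Pi$ be the latent projection of $\cG$ onto $\bX\cup\bY\cup\bM$. Obtain $\cH$ from $\Pi$ by deleting the edges between $\bX$ and $\bY$ that have an arrowhead at $\bX$. Let $\bX_0$ be the set of causes on the deleted edges, and let $*$ stand for either edge mark. Definition~4.7 of \citet{freni2026} requires:
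\begin{itemize}
\item \textbf{N1:} $\bX\perp\bY$ in $\cH_{\underline{\bX}}$;
\item \textbf{N2:} $\bX\perp\bY\mid\bM$ in $\cH$;
\item \textbf{N3:} $\bX_0\perp\bM$ in $\Pi_{\underline{\bX}}$;
\item \textbf{N4:} $\Pi$ has no path $M_0\mathrel{*\!\!\to}X_1\leftrightarrow\cdots\leftrightarrow X_k\mathrel{\leftarrow\!\!*}Y_0$ from $\bM$ through $\bX$ to $\bY$, with $k\ge1$.
\end{itemize}

\begin{proposition}[Agreement of the two criteria]
C1--2 hold if and only if N1--4 hold.
\end{proposition}

\begin{proof}
Latent projection preserves separations among the retained nodes, also after deleting the edges into or out of $\bX$ \citep[a standard fact; see][Lemma~A.2]{freni2026}. So we work in $\Pi$, where every node is a cause, an effect or a mediator.

Assume C1--2. A violation of N3 or N4 exhibits a cause that is both $\bM$-linked and $\bY$-linked. A walk violating N1 or N2, started at its last cause, is a back-door walk (for N2, by C1), so that cause is $\bY$-linked. The first edge lies in $\cH$ and therefore leads to a mediator, so the cause is also $\bM$-linked.

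Assume N1--4. Since $\Pi_{\overline{\bX}}$ is a subgraph of $\cH$, N2 gives C1. Suppose that $X_i$ is both $\bM$-linked and $\bY$-linked. Stop the two walks at their first mediator and first effect, respectively. On the first walk, the last cause is followed directly by a mediator, by N3. Going backwards from it through causes, we cannot reach an effect, by N4. So this walk has the form $X_i\leftrightarrow\cdots\leftrightarrow X_a\mathrel{\leftarrow\!\!*}M_0$, with all nodes but the last in $\bX$. On the second walk, the last cause is followed directly by an effect, by N1 or N2. Going backwards from it through causes, we reach a mediator, or we reach $X_i$ and continue along the first walk to $M_0$. After removing repeated nodes, either case contradicts N4.
\end{proof}

The arguments of Appendices~\ref{app:nec} and~\ref{app:suf} also apply when $\bM$ is empty, and when $\cD$ is any DAG with latent projection $\cG$. They therefore reprove Theorem~4.10 and Corollary~4.12 of \citet{freni2026}.

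\end{document}
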